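\documentclass[12pt]{article}
\usepackage{geometry,amsmath,amssymb,amsthm,enumitem,parskip}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{myprop}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{mycor}{Corollary}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\def\pen{\mathrm{pen}}
\def\Pen{\mathrm{Pen}}
\def\KL{\mathrm{KL}}
\def\E{\mathbb{E}}
\def\eps{\varepsilon}

\title{The minimal diagonal penalty for consistent penalised likelihood estimation of Gaussian precision matrices}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
When the dimension $p$ exceeds the sample size $n$, the Gaussian likelihood with a SCAD, MCP or $l_0$ penalty on the precision matrix is unbounded. Any linear penalty $\eps\tr(\Theta)$ on the diagonal restores the existence of a maximiser. This paper determines how large $\eps$ must be for that maximiser to be consistent. If the off-diagonal penalty levels off at height $\rho$, the threshold is $\eps_*=(p/n)^2e^{-n\rho}$, up to powers of $\log p$. Above it, the global maximiser over all positive definite matrices is consistent and, under further regularity conditions, equals the oracle estimate. No constraint on the eigenvalues, degrees or number of edges is needed. Below it, the estimate exists but collapses onto the data: it has order $np$ large entries and most of its eigenvalues diverge. The threshold comes from matching upper and lower bounds on the likelihood attainable by a sparse precision matrix.
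\end{abstract}

This paper studies the global maximisers $\hat\Theta$, over all $p\times p$ positive definite (PD) matrices $\Theta=(\theta_{ij})$, of the penalised likelihood
\begin{equation}\label{eq:obj}
l_\Pen(\Theta)=\log\det\Theta-\tr(S\Theta)-\sum_{i}\pen_D(\theta_{ii})-\sum_{i<j}\pen(\theta_{ij}).
\end{equation}
Here $S$ is the sample covariance matrix of $n$ Gaussian observations, with $n$ much smaller than $p$. The off-diagonal penalty is bounded, as are the SCAD penalty \citep{FanLi}, the MCP \citep{Zhang} and the $l_0$ penalty behind BIC and extended BIC.

\citet{Carter} showed that such a penalty alone gives no estimate when $S$ is singular, and that existence is restored by a diagonal penalty with fast enough tail growth; see also \citet{CarterMolinari}. Because the diagonal penalty biases the estimate, he suggested using a minimal one. Tail conditions, however, leave its size undetermined. The penalty
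\[
\pen_D(x)=\eps x
\]
gives existence for every $\eps>0$. We ask how small $\eps$ can be if $\hat\Theta$ is also to estimate the true precision matrix. Until Section \ref{sec:gen} the diagonal penalty has this linear form, which amounts to replacing $S$ by $S+\eps I$.

The theory of non-convex penalties for precision matrices has generally avoided the unrestricted global maximiser. \citet{LamFan} prove that a good local maximiser exists, and \citet{FanXueZou} show that a particular algorithm reaches the oracle estimate. \citet{LohWainwright} treat all stationary points, under a constraint on the spectral norm. \citet{FoygelDrton} prove consistency of extended BIC among decomposable graphs with a limited number of edges. \citet{Giraud} gives sufficient and minimal edge penalties for a regression criterion on graphs of limited degree. In linear regression there is a theory for the global solution \citep{ZhangZhang}, but there the gain from interpolating the data is bounded. In \eqref{eq:obj} this gain is limited only by $\pen_D$. We are not aware of an earlier threshold for the diagonal penalty.

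Section \ref{sec:summary} summarises and discusses the results, and Section \ref{sec:bg} gives the assumptions. Sections \ref{sec:upper} and \ref{sec:lower} bound the likelihood of sparse matrices from above and below. The threshold is derived in Section \ref{sec:threshold} and the oracle property in Section \ref{sec:oracle}. Section \ref{sec:gen} treats other diagonal penalties.

\section{Summary of results and discussion}\label{sec:summary}

Let $\rho=\sup\pen$, which is of order $\log p/n$ under the usual tuning, and define
\begin{equation}\label{eq:threshold}
\eps_*=\Big(\frac pn\Big)^2e^{-n\rho},\qquad
\delta=\frac{\log(1/\eps)}{\log(1/\eps)+2\log(p/n)}.
\end{equation}
The following statements hold with probability tending to $1$ under the assumptions of Section \ref{sec:bg}. In them $a$ is a constant.

\subsection{Above the threshold}

If $\eps\ge\eps_*(\log p)^a$, every global maximiser is consistent in Bhattacharyya distance per variable. With a polynomial margin and $n\rho\ge14\log p$, it attains the familiar rate $(p+s)\log p/n$, where $s$ is the number of true edges, up to a term $p\eps$ (Theorem \ref{thm:threshold}(i)).

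For a true graph of bounded degree, under $l_\infty$ and signal strength conditions and with $n\rho/\log p$ large enough, more is true. Throughout the range
\[
\eps_*(\log p)^a\le\eps\le1/n
\]
the global maximiser is unique, has exactly the true graph, and is within $O(\eps)$, in every entry, of the maximum likelihood estimate under that graph (Theorem \ref{thm:oracle}).

\subsection{Below the threshold}

If $\eps\le\eps_*(\log p)^{-a}$, every global maximiser is inconsistent, even when the true precision matrix is the identity. Once $\eps_*/\eps$ exceeds every power of $\log p$, the estimate has $(\delta+o(1))np$ off-diagonal entries large enough to pay the full penalty $\rho$, and all but $o(p)$ of its eigenvalues equal $\eps^{-1+o(1)}$ (Theorem \ref{thm:threshold}(ii)). Inconsistency extends to logarithmic penalties $c\log(1+\eps x)$ (Corollary \ref{cor:other}).

\subsection{Examples}

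SCAD with parameters $(\lambda,\gamma)$ has $\rho=(\gamma+1)\lambda^2/2$, and the MCP has $\rho=\gamma\lambda^2/2$. Extended BIC with parameter $\gamma$ has $n\rho=\log n+4\gamma\log p$, so that
\[
\eps_*=p^{2-4\gamma}/n^3 .
\]
For $\gamma=1/2$ the threshold is $n^{-3}$, whatever the dimension. For ordinary BIC it is $p^2/n^3$, so when $p$ is a power of $n$ greater than $3/2$ no polynomially small $\eps$ prevents collapse.

\subsection{Discussion}

The form of the threshold has a simple heuristic explanation. Regress one variable on the best $k$ of the others, with $k$ proportional to $n$. There are roughly $(p/n)^k$ choices, and each leaves residual variance $\eps$ with probability roughly $\eps^{(n-k)/2}$. These balance at $k=\delta n$. The regression gains $\log(1/\eps)$ in likelihood and costs $\delta n\rho$ in penalty, and the two are equal at $\eps=\eps_*$.

Two things separate this calculation from a proof. A regression on $k$ variables creates order $k^2$ entries in a precision matrix, and Section \ref{sec:lower} has to remove the surplus. Conversely, an undirected graph might overfit more efficiently than any system of regressions, and Section \ref{sec:upper} shows that it cannot.

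For practice, the results say that a diagonal penalty far too small to cause noticeable bias can make the unconstrained estimate an oracle, but that existence does not identify such a penalty. The results concern the global maximiser and do not provide an algorithm for it. The constants required of the off-diagonal penalty have not been optimised.

\section{Background and notation}\label{sec:bg}

Let $X$ be an $n\times p$ matrix with independent $N_p(0,\Sigma_0)$ rows and with columns $x_1,\dots,x_p$. Let $S=X^\top X/n$, $\Sigma_0=(\sigma_{ij})$ and $\Theta_0=\Sigma_0^{-1}$. An edge of a symmetric matrix is a pair $i<j$ with a non-zero entry, and $s$ is the number of edges of $\Theta_0$. We write $|\cdot|$ for the Euclidean norm or the size of a set, $\|\cdot\|_2$ for the spectral norm, $\|\cdot\|_\infty$ for the largest absolute row sum, $\|\cdot\|_1$ for the sum of all absolute entries and $\langle\cdot,\cdot\rangle$ for the trace inner product. Put
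\[
L=\log p,\qquad \omega=\sqrt{L/n},\qquad f(\Theta)=\log\det\Theta-\tr\big((S+\eps I)\Theta\big).
\]
We let $p\to\infty$ and assume the following, for fixed $M\ge1$ and an arbitrarily small fixed $\zeta>0$.
\begin{enumerate}[label=(A\arabic*)]
\item $L^9\le n\le p^{1-\zeta}$ and $p^{-1/\zeta}\le\eps\le p^{-\zeta}$.
\item $\|\Sigma_0\|_\infty\le M$, $\|\Theta_0\|_2\le M$ and $s\le np/L^2$.
\item The function $\pen$ is lower semicontinuous and
\[
\min\{A\omega|x|,\rho\}\le\pen(x)\le\rho\,\mathbb I(x\ne0),
\]
where $\rho=\kappa\omega^2$ with $\zeta\le\kappa\le1/\zeta$, and $A\geq1$ is a sufficiently large constant depending only on $M$.
\end{enumerate}
The $l_0$ penalty satisfies the inequalities in (A3) for every $A$. By concavity, SCAD and the MCP satisfy them when $\lambda\ge2A\omega$. An off-diagonal entry $x$ is called \emph{saturated} if $A\omega|x|\ge\rho$. Since $f$ has compact superlevel sets, $\hat\Theta$ exists.

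The letters $c$ and $C$ denote positive constants that depend only on $M$, are chosen before $A$, and may change between occurrences. Constants in $O(\cdot)$ may also depend on $\zeta$. All inequalities are for sufficiently large $p$, and w.h.p.\ means with probability tending to $1$.

Error is measured by twice the Bhattacharyya distance between the two Gaussian laws,
\[
d(\Theta)=\log\det\frac{\Theta+\Theta_0}2-\frac12\log\det\Theta-\frac12\log\det\Theta_0=\sum_{i=1}^p\log\frac{1+\mu_i}{2\sqrt{\mu_i}},
\]
where the $\mu_i$ are the eigenvalues of $\Sigma_0\Theta$. When these are bounded away from $0$ and $\infty$, $d(\Theta)$ is comparable to the squared Frobenius error. Consistency means $d(\hat\Theta)/p\to0$.

Let $\mathcal G$ be the set of data matrices for which
\begin{equation}\label{eq:good}
\max_{i,j}|S_{ij}-\sigma_{ij}|\le C\omega,\qquad v^\top Sv\ge c|v|^2\ \text{ whenever } |\mathrm{supp}(v)|\le n/L^2+1 .
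\end{equation}
Then $X\in\mathcal G$ w.h.p. The first part is Bernstein's inequality. The second follows by a union bound over $e^{o(n)}$ supports, since the least singular value of an $m\times k$ standard Gaussian matrix, $m\ge k$, is below $\sqrt m-\sqrt k-x$ with probability at most $e^{-x^2/2}$ \citep{DavidsonSzarek}.

Two further results will be used. The first is the Gaussian Brascamp--Lieb inequality in the form of \citet[Theorem 1(i)]{CDP}. If $Y_1,\dots,Y_m$ are jointly Gaussian vectors, each standard, whose joint covariance is at most $qI$, then for non-negative measurable $g_i$
\begin{equation}\label{eq:BL}
\E\prod_i g_i(Y_i)\le\prod_i\big(\E\, g_i(Y_i)^q\big)^{1/q}.
\end{equation}
The second is the semidefinite dual of the $\pi/2$ theorem of \citet{Nesterov}. For every positive semidefinite (PSD) $m\times m$ matrix $F$ there is a diagonal matrix $D\succeq F$ with
\begin{equation}\label{eq:nesterov}
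\tr D\le\frac\pi2\max_{w\in\{-1,1\}^m}w^\top Fw .
\end{equation}

\section{Upper bound on the likelihood}\label{sec:upper}

This section bounds the likelihood that each edge can gain. Section \ref{sec:oracle} needs the bound for every subset of the variables. For non-empty $U\subseteq\{1,\dots,p\}$ and PD $\Omega$ indexed by $U$, let
\[
l_U(\Omega)=\log\det\Omega-\tr(S_{UU}\Omega),\quad f_U(\Omega)=l_U(\Omega)-\eps\tr\Omega,\quad \Omega^0=\big((\Sigma_0)_{UU}\big)^{-1}.
\]
Let $E$ be a set of pairs in $U$. A vertex is \emph{light} if its degree in $E$ is less than $n/L^2$. Let $E_0$ be the set of pairs in $E$ with a light endpoint and let $E_1=E\setminus E_0$. Put
\[
b_E(\Omega)=\sum_{i<j,\ ij\notin E}|\Omega_{ij}-\Omega^0_{ij}|.
\]

A \emph{pattern} is a triple $(U,E,Z)$, where $Z$ assigns an integer to each pair in $U$ that is not in $E$. We write $\|Z\|_1=\sum_{i<j}|Z_{ij}|$. The \emph{fit} of the pattern is the unique maximiser $\Omega_Z$ of $f_U$ subject to $\Omega_{ij}=\Omega^0_{ij}+\omega Z_{ij}$ for all such pairs. The diagonal and the entries in $E$ are free.

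The first lemma reduces the problem to patterns by Maurey's method of random rounding. Optimising over the diagonal preserves positive definiteness during the rounding.

\begin{lemma}\label{lem:round}
Let $X\in\mathcal G$. For any $U$, $E$ and $\Omega$ there is a random $Z$ such that
\[
\E_Z\|Z\|_1=b_E(\Omega)/\omega,\qquad f_U(\Omega)\le\E_Zf_U(\Omega_Z)+C\omega\,b_E(\Omega).
\]
\end{lemma}
\begin{proof}
For an array $y$ of off-diagonal entries, let $g(y)$ be the maximum of $f_U$ over the diagonal. It is finite for every $y$, and smooth by the implicit function theorem. The inverse $\Sigma$ of the maximiser has $\Sigma_{ii}=S_{ii}+\eps\le C$. Holding this maximiser's diagonal fixed gives a function that touches $g$ from below at $y$. Hence
\[
\partial^2g/\partial y_{ij}^2\ge-2(\Sigma_{ii}\Sigma_{jj}+\Sigma_{ij}^2)\ge-C .
\]
For $ij\notin E$, independently round $x=\Omega_{ij}-\Omega^0_{ij}$ to one of the two adjacent multiples $\omega Z_{ij}$ of $\omega$, preserving the mean. The rounded value has expected absolute value $|x|$ and variance at most $\omega|x|$. By Taylor's theorem each rounding lowers the expectation of $g$ by at most $C\omega|x|$. Initially $g\ge f_U(\Omega)$, and at the end $g\le f_U(\Omega_Z)$.
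\end{proof}

Next are crude bounds on the fit. It is important that the last one does not depend on $\eps$.

\begin{lemma}\label{lem:crude}
Let $X\in\mathcal G$ and $\|Z\|_1\le p^3$. Then $\Omega=\Omega_Z$ satisfies $\|\Omega\|_2\le3p^3/\eps$ and $\|\Omega^{-1}\|_2\le Cp$. If $ij\in E_0$ then $|\Omega_{ij}|\le Cp^3$.
\end{lemma}
\begin{proof}
Regard $Z$ as a symmetric matrix that vanishes on $E$ and on the diagonal. The matrix $\Omega^0+\omega Z+\omega\diag(\sum_j|Z_{ij}|)\succeq\Omega^0$ is feasible and has $f_U\ge-p^3$. Together with $\log\det\Omega\le p\log(2/\eps)+\frac\eps2\tr\Omega$, this gives $\tr((S_{UU}+\eps I)\Omega)\le3p^3$ and so the first bound. The second follows from $(\Omega^{-1})_{ii}=S_{ii}+\eps$.

Let $i$ be light and split column $i$ of $\Omega$ as $u+v$, where $u$ holds the free entries. Then $\|v\|_1\le p^3$, so $|S_{UU}^{1/2}v|\le Cp^3$. Also
\[
|S_{UU}^{1/2}(u+v)|^2\le\Omega_{ii}\tr(S_{UU}\Omega)\le3p^3|u| .
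\]
By \eqref{eq:good}, $c|u|\le(3p^3|u|)^{1/2}+Cp^3$, so $|u|\le Cp^3$.
\end{proof}

The main bound is a union bound weighted by code length, as in \citet{BarronCover}. Discretising $\Omega$ directly would double the coefficient of $\log(1/\eps)$. We instead discretise, essentially, $\eps\Omega-S$. This is an instance of the parametrisation of monotone maps due to \citet{Minty}.

\begin{myprop}\label{prop:upper}
Assume (A1) and (A2), and let
\[
\Lambda=\frac1n\Big(\log\frac1\eps+2\log\frac pn+9\log L\Big).
\]
W.h.p., simultaneously for all $U$, $E$ and PD $\Omega$,
\[
f_U(\Omega)-l_U(\Omega^0)\le\Lambda|E_1|+13\omega^2|E_0|+C\omega\,b_E(\Omega)+O(\omega^2|U|).
\]
\end{myprop}
\begin{proof}
By Lemma \ref{lem:round} it suffices to show that, w.h.p., every pattern satisfies
\begin{equation}\label{eq:pattern}
f_U(\Omega_Z)-l_U(\Omega^0)\le\Lambda|E_1|+13\omega^2|E_0|+6\omega^2\|Z\|_1+O(\omega^2|U|).
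\end{equation}
On $\mathcal G$ the left side is at most $O(pL)$, so we may assume $\|Z\|_1\le p^3$.

\emph{Weights of patterns.} Let $U_1$ be the set of vertices that are not light, and let $x=n/(pL^2)$. Give the pattern the weight
\[
p^{-2|U|}\cdot2^{-|U|}\cdot p^{-2|E_0|}\cdot x^{|E_1|}(1+x)^{-\binom{|U_1|}2}\cdot p^{-3\|Z\|_1}.
\]
Summing in turn over $Z$, $E_1$, $E_0$, $U_1$ and $U\neq\emptyset$ shows that the total weight is $O(1/p)$. Since $|U_1|\le2|E|L^2/n$, we have $x\binom{|U_1|}2\le|E|$. So minus the logarithm of the weight is at most
\begin{equation}\label{eq:len1}
|E_1|\log(pL^2/n)+2L|E_0|+3L\|Z\|_1+|E|+3L|U|.
\end{equation}

\emph{Labels.} Fix a pattern and $X\in\mathcal G$, and write $\Omega=\Omega_Z$ and $t=\eps\tr\Omega$. Let $H$ be the set of vertices of degree greater than $nL$, so that $|H|\le2|E|/(nL)$.

Start from $\Psi=\Omega$. While some $i\notin H$ has $|\Psi e_i|^2>L^3\Psi_{ii}/\eps$, take the first such $i$ and replace $\Psi$ by $\Psi-\Psi e_ie_i^\top\Psi/\Psi_{ii}$. Each step keeps $\Psi$ PSD and lowers its trace by more than $L^3/\eps$. If $J$ is the set of pivots used, then at the end
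\begin{equation}\label{eq:pivot}
|J|\le t/L^3,\qquad\Omega-\Psi=\Omega_{UJ}\Omega_{JJ}^{-1}\Omega_{JU},\qquad\eps^2\sum_{i\notin H}|\Psi e_i|^2\le L^3t .
\end{equation}
Let $h=\sqrt{\eps/n}$, and let $\tau$ be a sufficiently large fixed power of $1/p$, depending on $\zeta$. The \emph{label} of $X$ records:
\begin{enumerate}[label=(\alph*)]
\item the diagonal of $S_{UU}$ and the columns $x_i$, $i\in H$, to precision $\tau$;
\item the set $J$, and the free entries of $\Omega$ in the rows $J$ to precision $\tau$;
\item $S_{ij}-\sigma_{ij}$ to precision $p^{-4}$, for $ij\in E_0$;
\item the integer $k_{ij}=\lfloor(\eps\Psi_{ij}-S_{ij}+\sigma_{ij})/h\rfloor$, for each $ij\in E_1$ not contained in $H$.
\end{enumerate}
By Lemma \ref{lem:crude} and \eqref{eq:good}, each number in (a) and (b) has $p^{O(1)}$ possible values. Each number in (c) has at most $p^4$. Weight these values, and the choices of $J$, uniformly. Give an integer $k$ in (d) the weight $e^{-k^2/\sigma^2}/(3\sigma)$, where $\sigma=L^2/\sqrt\eps$. The resulting product weights sum to at most $1$ over the labels of the pattern.

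Part (a) has $|U|+n|H|$ numbers and part (b) has at most $|J|(nL+1)$. Since $h^2\sigma^2=L^4/n$, \eqref{eq:pivot} gives
\[
\sum k_{ij}^2/\sigma^2\le3nL^{-4}\big(L^3t+C\omega^2|E|\big)+3|E| .
\]
So minus the logarithm of the weight of the label of $X$ is at most
\begin{equation}\label{eq:len2}
|E_1|\log(L^2/\sqrt\eps)+4L|E_0|+O\big(|E|+L|U|+nt/L\big).
\end{equation}

\emph{Data with the same label.} Let $X,X'\in\mathcal G$ have the same label, and mark quantities computed from $X'$ with a prime. As $\Omega'$ is optimal for $X'$,
\[
f_U(\Omega)-f_U(\Omega')\le f_U(\Omega)-f_U(\Omega')+f'_U(\Omega')-f'_U(\Omega)=\langle S'_{UU}-S_{UU},\Omega-\Omega'\rangle .
\]
Only free entries contribute to the right side. By Lemma \ref{lem:crude} and parts (a) and (c), each diagonal entry, each pair in $H$ and each pair in $E_0$ contributes $O(1/n)$.

For a pair in (d), put $u=\eps(\Omega_{ij}-\Omega'_{ij})$ and $v=S'_{ij}-S_{ij}$. By (b), \eqref{eq:pivot} and Lemma \ref{lem:crude}, the matrices $\Omega-\Psi$ and $\Omega'-\Psi'$ differ by at most $p^{O(1)}\tau\le h$ in each entry. Equality of $k_{ij}$ and $k'_{ij}$ then gives $|u+v|\le2h$. Thus $uv/\eps\le h^2/\eps=1/n$, and altogether
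\begin{equation}\label{eq:cell}
f_U(\Omega)\le f_U(\Omega')+O\big((|E|+|U|)/n\big).
\end{equation}

\emph{Union bound.} For each pattern and each label that occurs, fix one $X'\in\mathcal G$ with that label. Its fit $\Omega'$ is not random. Let $e^{-\ell}$ be the product of the weights of the pattern and the label. The likelihood ratio $\exp\{\frac n2(l_U(\Omega')-l_U(\Omega^0))\}$ has mean $1$. By Markov's inequality, outside an event of probability $O(1/p)$, all these matrices satisfy
\[
f_U(\Omega')-l_U(\Omega^0)\le2\ell/n-t'.
\]
Bound $\ell$ by the sum of \eqref{eq:len1} and \eqref{eq:len2}, the latter evaluated at $X'$. The term $O(t'/L)$ is absorbed by $-t'$. Combining with \eqref{eq:cell} proves \eqref{eq:pattern}.
\end{proof}

\section{Lower bound on the likelihood}\label{sec:lower}

We now show that the gain $\Lambda$ per edge is attained, up to an error $O(\log L/n)$. Let $N=\lfloor p/(nL^8)\rfloor$ and let $k$ be the least integer with
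\begin{equation}\label{eq:k}
N^k\ge\eps^{-(n-k)/2}L^n .
\end{equation}
Then $k=\delta n+O(n\log L/L)$, and by (A1) $\delta$ is bounded away from $0$ and $1$. Partition the variables into a set $H$ made of $k$ groups of size $N$, a set $K$ of size $2n$, and the remainder $B$. Note that $|H|+|K|=O(p/L^8)$. Each variable in $B$ will be fitted using one variable from each group and a few variables from $K$.

Define a random vector $\tilde\beta\in\mathbb R^p$ by choosing, independently in each group, a uniform index and giving it a value uniform on $\pm[1,2]/\sqrt k$. Let $\beta=\tilde\beta/(\tilde\beta^\top\Sigma_0\tilde\beta)^{1/2}$. The normalising factor lies in $[c,C]$. Let $\nu=N_n(0,I)$ and
\[
z=\sqrt{1-\eps}\,X\beta+\sqrt\eps\,\xi,
\]
where $\xi\sim\nu$ and $X,\beta,\xi$ are independent. Write $\mu_X$ for the law of $z$ given $X$. It depends only on the columns $X_H$.

The first lemma says that $\mu_X$ is close to $\nu$ in relative entropy. The grouped design is that of sparse regression codes \citep{VJT}, here with continuous coefficients. Related second moment calculations appear in \citet{RXZ}.

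\begin{lemma}\label{lem:cover}
$\E\,\KL(\mu_X\|\nu)=O(n/L^8)$.
\end{lemma}
\begin{proof}
Let $m=d\mu_X/d\nu$. Since $\E_Xm(z)=1$ for each $z$, Jensen's inequality gives $\E_X[m\log m]\le\log\E_Xm^2$. With $\beta'$ an independent copy of $\beta$ and $r=(1-\eps)\beta^\top\Sigma_0\beta'$, the bivariate normal density gives
\[
\E_Xm(z)^2=\E\Big[(1-r^2)^{-n/2}\exp\Big(\frac{r|z|^2}{1+r}\Big)\Big].
\]
The exponent is at most $2n|r|+(|z|^2-2n)_+$, and the last term has mean at most $1$ under $\nu$. Hence
\begin{equation}\label{eq:second}
\E\,\KL(\mu_X\|\nu)\le1+\log\E\big[(1-r^2)^{-n/2}e^{2n|r|}\big].
\end{equation}
Condition on $\beta'$, and let $r_0>0$ be a small constant depending on $M$.

When $|r|\le1-r_0$ the integrand is at most $e^{Cn|r|}$. Let $a_j=\sum_{j'\in\mathrm{supp}\beta'}|\sigma_{jj'}|$. Then $a_j\le M$, $\sum_ja_j\le Mk$ and $|r|\le(C/k)\sum_{j\in\mathrm{supp}\beta}a_j$. Since $n/k=O(1)$ and the groups are independent,
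\[
\E e^{Cn|r|}\le\prod_{\text{groups}}\Big(1+\frac{O(1)}N\sum_{j\in\text{group}}a_j\Big)\le e^{O(k/N)}.
\]

For $|r|>1-r_0$ we may assume $r>0$, by symmetry. Since $1-r\ge c(\eps+|\beta-\beta'|^2)$, we have $|\beta-\beta'|\le C\sqrt{r_0}$, and the integrand is at most $C^n(\eps+|\beta-\beta'|^2)^{-n/2}$. We claim that, for $\sqrt\eps\le u\le C\sqrt{r_0}$,
\begin{equation}\label{eq:ball}
\mathbb P(|\beta-\beta'|\le u)\le(Cu)^nL^{-n/2}.
\end{equation}
The event implies $|\tilde\beta-x\beta'|^2\le Cu^2$ for some $x$ in a fixed grid of at most $C/u\le2^n$ points. Each group in which the chosen indices differ contributes at least $1/k$ to this squared distance. So the indices agree in at least $k'=\lceil k(1-Cu^2)\rceil$ groups, and $Cu^2\le1/2$ if $r_0$ is small.

For given $x$ and a given set of $k'$ groups, the indices agree with probability $N^{-k'}$. The $k'$ values have joint density at most $k^{k'/2}$, so they lie in the required ball with probability at most $(Cu)^{k'}$. The probability in \eqref{eq:ball} is therefore at most $C^n(u/N)^{k(1-Cu^2)}$. By \eqref{eq:k}, $(u/N)^k\le(u/L)^n$. As $u^{-Cu^2}$ is bounded, the claim follows.

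Summing \eqref{eq:ball} over $O(L)$ dyadic values of $u$, the range $|r|>1-r_0$ contributes $O(L)C^nL^{-n/2}=o(1)$ to the expectation. So \eqref{eq:second} is $O(1+n/N)=O(n/L^8)$.
\end{proof}

This does not make $\mu_X$ close to $\nu$ in total variation. However, a sample from one can be turned into a sample from the other using few additional columns. The next lemma is a version of the transportation inequality of \citet{Marton} for a frame in place of a basis. Let $\|v\|_K$ be the least number of columns of $X_K$ whose span contains $v$. Let $\mathcal W(\mu,\mu')$ be the infimum of $\E\|z-z'\|_K$ over couplings of $\mu$ and $\mu'$. It satisfies the triangle inequality.

\begin{lemma}\label{lem:transport}
Suppose $X_KX_K^\top\succeq cnI$ and $|x_j|^2\le Cn$ for $j\in K$. Then every law $\mu$ on $\mathbb R^n$ satisfies $\mathcal W(\mu,\nu)\le C\sqrt{n\,\KL(\mu\|\nu)}$.
\end{lemma}
\begin{proof}
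Assume the relative entropy is finite. Let $P_j$ be the projection onto $x_j^\perp$. Then $\sum_{j\in K}P_j\preceq qI$, with $q=|K|(1-\alpha)$ and $\alpha=c/n$. Let $\mu^j$ be obtained from $\mu$ by replacing the component along $x_j$ by an independent standard normal. Its density $d\mu^j/d\nu$ is a function of $P_jz$. By \eqref{eq:BL}, the product of the functions $(d\mu^j/d\nu)^{1/q}$ has $\nu$-integral at most $1$. The $\mu$-expectation of its logarithm is therefore at most $\KL(\mu\|\nu)$, that is,
\[
\sum_{j\in K}\KL(\mu^j\|\nu)\le q\,\KL(\mu\|\nu).
\]
This is the entropy form of \eqref{eq:BL} \citep{CarlenCordero}. In particular, some $j$ reduces the relative entropy by the factor $1-\alpha$.

Repeating the step gives laws $\mu_0=\mu,\mu_1,\dots$ whose relative entropies satisfy $\phi_{i+1}\le(1-\alpha)\phi_i$. By the chain rule, $\KL(\mu_i\|\mu_{i+1})=\phi_i-\phi_{i+1}$. The two laws have the same projection onto some $x_j^\perp$. Couple this projection identically and the remaining component maximally. Pinsker's inequality gives
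\[
\mathcal W(\mu_i,\mu_{i+1})\le\sqrt{\phi_i-\phi_{i+1}}\le\frac2{\sqrt\alpha}\big(\sqrt{\phi_i}-\sqrt{\phi_{i+1}}\big),
\]
where the second step uses $\phi_i-\phi_{i+1}\ge\alpha\phi_i$. Since $\|\cdot\|_K\le n$, we also have $\mathcal W(\mu_i,\nu)\le n\sqrt{\phi_i}\to0$. Summing over $i$ completes the proof.
\end{proof}

\begin{myprop}\label{prop:lower}
Assume (A1) and (A2). W.h.p.\ there is a PD matrix $\Theta$ with at most $\delta np+O(np\log L/L)$ edges such that
\[
\tr\Theta=O(p/\eps),\qquad f(\Theta)\ge p\log(1/\eps)-O(p\log L).
\]
\end{myprop}
\begin{proof}
\emph{Regressions.} For $i\in B$ let $y_i=x_i/\sqrt{\sigma_{ii}}$, and let $\nu_i$ be its law given $X_{H\cup K}$. Then $\E\,\KL(\nu_i\|\nu)=-\frac n2\log(1-R_i^2)$, where $R_i$ is the population multiple correlation of variable $i$ with $H\cup K$. By (A2), $1-R_i^2\ge M^{-2}$ and
\[
\sum_{i\in B}R_i^2\le M^2\sum_{i}\sum_{j\in H\cup K}\sigma_{ij}^2=O(p/L^8).
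\]
With Lemma \ref{lem:cover} and Markov's inequality, this shows that w.h.p.
\[
\sum_{i\in B}\big(\KL(\nu_i\|\nu)+\KL(\mu_X\|\nu)\big)\le np/L^7 .
\]
W.h.p.\ we also have $X_KX_K^\top\succeq cnI$, and \eqref{eq:good} holds within $H\cup K$. From now on condition on a value of $X_{H\cup K}$ with these properties.

By Lemma \ref{lem:transport} and the Cauchy--Schwarz inequality, there are couplings $(y_i,z_i)$ of $\nu_i$ and $\mu_X$ with $\sum_i\E\|y_i-z_i\|_K=O(np/L^{7/2})$. Given $X$, and independently for each $i$, draw $z_i$ from its conditional law given $y_i$. Then draw $(\beta_i,\xi_i)$ from the conditional law of $(\beta,\xi)$ given $z=z_i$. Each $(\beta_i,\xi_i)$ has the original law of $(\beta,\xi)$, and $z_i=\sqrt{1-\eps}X\beta_i+\sqrt\eps\xi_i$.

Choose $b_i$ supported on $K$ with $Xb_i=y_i-z_i$. Take a sparsest solution if $\|y_i-z_i\|_K\le n/L^2$, and the solution of least norm otherwise. In both cases
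\[
|b_i|^2\le C|y_i-z_i|^2/n,\qquad|\mathrm{supp}(b_i)|\le2L^2\|y_i-z_i\|_K .
\]
By Markov's inequality, w.h.p.\ $\sum_i|\mathrm{supp}(b_i)|\le np/L$ and $\sum_i|\xi_i|^2\le np\log L$. The vectors
\[
v_i=e_i/\sqrt{\sigma_{ii}}-\sqrt{1-\eps}\,\beta_i-b_i
\]
satisfy $Xv_i=\sqrt\eps\,\xi_i$.

\emph{Removing the surplus edges.} The $H\times H$ block of $\sum_iv_iv_i^\top$ is $F=(1-\eps)\sum_i\beta_i\beta_i^\top$, which may be dense. Fix $w\in\{-1,1\}^H$. The variable $w^\top\tilde\beta$ is a sum of $k$ independent symmetric terms bounded by $2/\sqrt k$, so $\E\exp(c(w^\top\beta)^2)\le2$. Under our conditioning the $y_i$, once centred and standardised, have joint covariance at most $M^2I$. Apply \eqref{eq:BL} with $q=M^2$ and
\[
g_i=\E\big[\exp\big(c(w^\top\beta_i)^2/q\big)\mid y_i\big].
\]
Jensen's inequality gives $\E g_i^q\le2$, and hence $\E\exp(c\,w^\top Fw/q)\le2^p$. By a union bound over $w$ and \eqref{eq:nesterov}, w.h.p.\ there is a diagonal $D\succeq F$ with $\tr D\le Cp$.

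Let $T$ be the $p\times|H|$ matrix whose rows in $H$, $K$ and $B$ are respectively $I$, $-X_K^\top(X_KX_K^\top)^{-1}X_H$ and $0$. Then $XT=0$ and the columns of $T$ have norm at most $C$. Define
\[
\Theta=I+\frac1\eps\Big(\sum_{i\in B}v_iv_i^\top+T(D-F)T^\top\Big).
\]
This matrix is PD, and its $B\times B$ and $H\times H$ blocks are diagonal. It therefore has at most $pk+np/L+2n(|H|+|K|)$ edges, as required.

\emph{Likelihood.} The Gram matrix of the $v_i$ is at least $I/M$. So
\[
\log\det\Theta\ge|B|\log\frac1{M\eps}\geq p\log(1/\eps)-O(p).
\]
Next, $\tr(S\Theta)=\tr S+\sum_i|\xi_i|^2/n=O(p\log L)$. Finally, $\tr(X_HFX_H^\top)\le Cn\tr D$ gives $\sum_i|z_i|^2=O(np)$, and $\sum_i|y_i|^2=O(np)$ on $\mathcal G$. Hence $\sum_i|v_i|^2=O(p)$. Since $\tr(TDT^\top)\le C\tr D$, we obtain $\eps\tr\Theta=O(p)$.
\end{proof}

\section{Consistency and collapse}\label{sec:threshold}

The two bounds meet at $\eps_*$, because \eqref{eq:threshold} gives
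\begin{equation}\label{eq:identities}
n(\rho-\Lambda)=\log(\eps/\eps_*)-9\log L,\qquad\log(1/\eps)-\delta n\rho=\delta\log(\eps_*/\eps).
\end{equation}

\begin{theorem}\label{thm:threshold}
Assume (A1)--(A3). There is a constant $a=a(M,\zeta)\ge10$ such that, w.h.p., the following hold for every global maximiser $\hat\Theta$.
\begin{enumerate}[label=(\roman*)]
\item If $\eps\ge\eps_*L^a$ then $d(\hat\Theta)=o(p)$. If $\eps\ge\eps_*p^\zeta$ and $\kappa\ge14$ then
\[
d(\hat\Theta)=O\Big(\frac{(p+s)\log p}n+p\eps\Big).
\]
\item If $\eps\le\eps_*L^{-a}$ then $d(\hat\Theta)\ge\frac14p\log(1/\eps)$. Moreover, with $\eta=\log L/\log(\eps_*/\eps)$, the matrix $\hat\Theta$ has $(1+O(\eta))\delta np$ saturated edges, and its eigenvalues satisfy
\[
\frac1p\sum_{i=1}^p\Big|\frac{\log\lambda_i}{\log(1/\eps)}-1\Big|=O(\eta).
\]
\end{enumerate}
\end{theorem}
\begin{proof}
Let $m$ be the number of saturated edges of $\hat\Theta$. Let $Q$ be the sum of $A\omega|\hat\theta_{ij}|$ over the other pairs. The off-diagonal penalty of $\hat\Theta$ is at least $\rho m+Q$.

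Apply Proposition \ref{prop:upper} with $U=\{1,\dots,p\}$ and with $E$ the union of the saturated edges and the true edges. Then $|E_0|\le np/L^2$, and $C\omega\,b_E(\hat\Theta)\le Q/2$ as $A$ is large. For both $\Theta=\hat\Theta$ and $\Theta=(\hat\Theta+\Theta_0)/2$ we obtain
\begin{equation}\label{eq:global}
f(\Theta)-f(\Theta_0)\le\Lambda m+Q/2+O(r),\qquad r=p/L .
\end{equation}
The same inequality holds with $\max\{\Lambda,13\omega^2\}$ in place of $\Lambda$ and with $r=(p+s)\omega^2+p\eps$. In both versions $s\rho=O(r)$.

(i) Comparing $\hat\Theta$ with $\Theta_0$ gives $f(\hat\Theta)-f(\Theta_0)\ge\rho m+Q-s\rho$. With \eqref{eq:global} this yields
\[
(\rho-\Lambda)m+Q/2\le O(r).
\]
Using \eqref{eq:global} at the midpoint,
\[
d(\hat\Theta)=f\Big(\frac{\hat\Theta+\Theta_0}2\Big)-\frac{f(\hat\Theta)+f(\Theta_0)}2\le\rho m+Q+O(r)=O\Big(\frac{r\rho}{\rho-\Lambda}\Big).
\]
By \eqref{eq:identities}, $\rho-\Lambda\ge\log L/n$, so $d(\hat\Theta)=O(p/\log L)$. Under the stronger hypotheses $\rho-\max\{\Lambda,13\omega^2\}$ is of order $\rho$, and the second version of \eqref{eq:global} gives the rate.

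(ii) Let $g=\log(\eps_*/\eps)$, so that $a\log L\le g=O(L)$. The implied constants below do not depend on $a$. By Proposition \ref{prop:lower} and \eqref{eq:identities},
\begin{equation}\label{eq:value}
l_\Pen(\hat\Theta)\ge p\log(1/\eps)-\rho\delta np-O(p\log L)=p\delta g-O(p\log L).
\end{equation}
By \eqref{eq:global} and \eqref{eq:identities}, $l_\Pen(\hat\Theta)\le(g+9\log L)m/n+O(p)$. Hence $m\ge(1-O(\eta))\delta np$.

We also have $l_\Pen(\hat\Theta)\le\sum_i(\log\lambda_i-\eps\lambda_i)-\rho m$. Since $x-\log x\ge|\log x|$, comparison with \eqref{eq:value} gives
\[
0\le\sum_i|\log(\eps\lambda_i)|\le\rho(\delta np-m)+O(p\log L).
\]
This proves the upper bound on $m$. By the lower bound on $m$, the sum is $O(\eta pL)$, which is the statement about eigenvalues. Finally $\eta\le1/a$, so for large $a$
\[
d(\hat\Theta)\ge\tfrac12\log\det\hat\Theta-O(p)\ge\tfrac14p\log(1/\eps).\qedhere
\]
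\end{proof}

\section{Oracle property}\label{sec:oracle}

Let $G$ be the set of ordered pairs, including the diagonal, at which $\Theta_0$ is non-zero. Let $\theta_{\min}$ be the smallest absolute value of these entries. The oracle estimate $\Theta^*$ is the maximiser of $f$ among matrices supported on $G$, and $\Sigma^*$ is its inverse. We add the following assumption.
\begin{enumerate}[label=(A\arabic*),start=4]
\item Each row of $\Theta_0$ has at most $M$ non-zero entries and $\theta_{\min}/\omega\to\infty$. For every set of variables $B$,
\[
\big\|\big((\Theta_0)_{BB}\big)^{-1}\big\|_\infty\le M,\qquad\big\|\big((\Sigma_0\otimes\Sigma_0)_{GG}\big)^{-1}\big\|_\infty\le M .
\]
\end{enumerate}
The second norm is the one used by \citet{RWRY}, whose incoherence condition is not needed. By Neumann series and the Schur complement formula, both norms are bounded when $\|\Theta_0-I\|_\infty\le1/3$. They are also bounded for block diagonal matrices with bounded block sizes and with eigenvalues bounded away from $0$ and $\infty$. The next lemma follows the fixed point argument of \citet{RWRY}.

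\begin{lemma}\label{lem:oracle}
Assume (A1), (A2) and (A4), with $\eps\le1/n$ and $X\in\mathcal G$. Then $\|\Theta^*-\Theta_0\|_\infty\le C\omega$. The maximum likelihood estimate supported on $G$ exists and is within $C\eps$ of $\Theta^*$ in every entry.
\end{lemma}
\begin{proof}
For symmetric $Z$ supported on $G$, let $\mathcal R(Z)=(\Theta_0+Z)^{-1}-\Sigma_0+\Sigma_0Z\Sigma_0$. The stationarity equation for $\Theta_0+Z$ is
\[
Z_G=\big((\Sigma_0\otimes\Sigma_0)_{GG}\big)^{-1}\big(\Sigma_0-S-\eps I+\mathcal R(Z)\big)_G .
\]
Since $\|Z\|_\infty\le M\max|Z_{ij}|$, the map $\mathcal R$ is $O(\omega)$-Lipschitz, in the largest entry norm, on a ball of radius $C\omega$. For large enough $C$ the right side is therefore a contraction of that ball. The same is true with $\eps=0$, and the two fixed points differ by at most $C\eps$.
\end{proof}

The bound \eqref{eq:global} cannot exclude a single false edge, since its error term grows with $p$. We therefore apply Proposition \ref{prop:upper} only to the variables that carry a large false penalty, and control the others by curvature.

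\begin{theorem}\label{thm:oracle}
Assume (A1)--(A4), and that $\kappa\ge\kappa_0$ for a sufficiently large constant $\kappa_0=\kappa_0(M)\ge14$. If $\eps_*L^{10}\le\eps\le1/n$, then w.h.p.\ $\Theta^*$ is the unique global maximiser of $l_\Pen$. In particular $\hat\Theta$ has the same signs and zeros as $\Theta_0$, and is within $C\eps$, in every entry, of the maximum likelihood estimate under the true graph.
\end{theorem}
\begin{proof}
Work on $\mathcal G$ and on the event of Proposition \ref{prop:upper}. Let $\Theta$ be any PD matrix, and let $\Delta=\Theta-\Theta^*$ have rows $\Delta_j$. Call a pair \emph{false} if it is not in $G$. The matrix $R=\Sigma^*-S-\eps I$ vanishes on $G$, and by Lemma \ref{lem:oracle} its entries are at most $C\omega$ in absolute value. We have
\[
f(\Theta)-f(\Theta^*)=\langle R,\Delta\rangle-\mathcal D(\Theta,\Theta^*),
\]
where $\mathcal D(\Theta,\Theta^*)=\sum_i(\mu_i-1-\log\mu_i)$ and the $\mu_i$ are the eigenvalues of $(\Theta^*)^{-1}\Theta$.

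\emph{Splitting the variables.} Let $Q$ be the sum of $\min\{A\omega|\theta_{ij}|,\rho\}$ over false pairs $i<j$, and let $q_j$ be the part of this sum from pairs containing $j$. Let $U=\{j:q_j>L\omega^2\}$ and let $B$ be its complement. Terms indexed by an empty set are omitted below. Then
\begin{equation}\label{eq:U}
\omega^2|U|\le2Q/L .
\end{equation}
Write $Q=Q_1+Q_2$, where $Q_1$ comes from the saturated false pairs inside $U$. Note that $\sum_{j\in B}q_j\le2Q_2$. For $j\in B$ put
\[
w_j=2M+\|\Delta_j\|_1,\qquad V_j=|\Delta_j|^2/w_j,
\]
and let $V=\sum_{j\in B}V_j$ and $W=\diag(w_j)$. Then $\Theta_{BB}\preceq W$ and $\Theta^*_{BB}\preceq W$. Row $j\in B$ has at most $q_j/\rho+M\le2L$ entries that are saturated or in $G$. It follows that
\begin{equation}\label{eq:row}
\|\Delta_j\|_1\le\sqrt{2L}\,|\Delta_j|+q_j/\omega,\qquad w_j\le C+2LV_j .
\end{equation}
The second bound uses $q_j/\omega\le L\omega\le1$ and $\sqrt{2L}|\Delta_j|\le w_j/2+LV_j$.

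\emph{Eliminating $B$.} Let $P$ be the $p\times|U|$ matrix with rows $I$ in $U$ and $-(\Theta^*_{BB})^{-1}\Theta^*_{BU}$ in $B$. By (A4) and Lemma \ref{lem:oracle}, its absolute row and column sums are at most $C$. Its absolute row sums $\pi_j$ thus satisfy $\sum_j\pi_j^2\le C|U|$. The Schur complement $\Omega^*=P^\top\Theta^*P=(\Sigma^*_{UU})^{-1}$ satisfies $\|\Omega^*-\Omega^0\|_\infty\le C\omega$ for the same reasons. By concavity and $\eps\le\omega^2$,
\begin{equation}\label{eq:centre}
l_U(\Omega^0)-f_U(\Omega^*)\le\eps\tr\Omega^0+\langle R_{UU},\Omega^0-\Omega^*\rangle\le C\omega^2|U| .
\end{equation}
Let $Y$ consist of the rows in $B$ of $\Theta P$, which equal those of $\Delta P$. Define
\[
F=Y^\top W^{-1}Y,\qquad\Omega=P^\top\Theta P-F .
\]
The Schur complement of $\Theta_{BB}$ in $\Theta$ is $P^\top\Theta P-Y^\top\Theta_{BB}^{-1}Y\preceq\Omega$. So $\Omega$ is PD and $\det\Theta\le\det\Theta_{BB}\det\Omega$. Also $\Sigma^*$ is $P\Sigma^*_{UU}P^\top$ plus $(\Theta^*_{BB})^{-1}$ in the $B\times B$ block. Hence
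\[
\mathcal D(\Theta,\Theta^*)\ge\mathcal D(\Omega,\Omega^*)+\mathcal D(\Theta_{BB},\Theta^*_{BB})+\tr(\Sigma^*_{UU}F).
\]
The last term is at least $c\sum_j|Y_j|^2/w_j$. Since $\mu-1-\log\mu\ge(\mu-1)^2/(2+2\mu)$, the middle term is at least
\[
\tfrac12\tr\big((\Theta^*_{BB})^{-1}\Delta_{BB}(\Theta_{BB}+\Theta^*_{BB})^{-1}\Delta_{BB}\big)\ge c\sum_{j\in B}|\Delta_{jB}|^2/w_j .
\]
As $|\Delta_j|^2\le C(|Y_j|^2+|\Delta_{jB}|^2)$, these two terms total at least $c_0V$, for a constant $c_0=c_0(M)>0$.

Let $\Delta^\circ$ be $\Delta$ with its $U\times U$ block set to zero, and let $J=P^\top\Delta^\circ P-F$. Then $\Omega-\Omega^*=\Delta_{UU}+J$, and we have shown that
\[
f(\Theta)-f(\Theta^*)\le f_U(\Omega)-f_U(\Omega^*)+\langle R,\Delta^\circ\rangle+C\omega\|J\|_1-c_0V .
\]
Apply Proposition \ref{prop:upper} to $\Omega$, taking $E$ to be the true edges and the saturated false pairs of $\Theta$ inside $U$. Then $b_E(\Omega)\le Q_2/(A\omega)+\|J\|_1+C\omega|U|$. By \eqref{eq:identities}, $\max\{\Lambda,13\omega^2\}\le(1-\chi)\rho$ with $\chi=\log L/(\kappa L)$. Using \eqref{eq:U} and \eqref{eq:centre},
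\begin{equation}\label{eq:reduced}
f(\Theta)-f(\Theta^*)\le(1-\chi)Q_1+\frac CAQ_2+\langle R,\Delta^\circ\rangle+C\omega\|J\|_1-c_0V+O(Q/L).
\end{equation}

\emph{The remaining terms.} By \eqref{eq:row} and $q_j\le L\omega^2$,
\[
\omega\|F\|_1\le C\omega\sum_{j\in B}\|\Delta_j\|_1^2/w_j\le C\omega L(V+Q_2)=o(V+Q_2).
\]
Put $\pi_{jk}=1$ on false pairs and $\pi_{jk}=\pi_j$ on $G$. Since $R$ vanishes on $G$,
\[
\langle R,\Delta^\circ\rangle+C\omega\|P^\top\Delta^\circ P\|_1\le C\omega\sum_{j\in B}\sum_k\pi_{jk}|\Delta_{jk}| .
\]
The unsaturated false pairs contribute at most $CQ_2/A$. By the Cauchy--Schwarz inequality, the other entries of row $j$ contribute at most
\[
\frac{c_0}4V_j+C\omega^2w_jm_j,\qquad m_j=q_j/\rho+M\pi_j^2\le2L .
\]
By \eqref{eq:row} and \eqref{eq:U},
\[
\sum_{j\in B}\omega^2w_jm_j\le C\omega^2\sum_{j\in B}m_j+4\omega^2L^2V\le CQ_2/\kappa+O(Q/L)+o(V).
\]

\emph{The penalty.} The off-diagonal penalty of $\Theta^*$ is at most $s\rho$. That of $\Theta$ is at least $Q+(s-s')\rho$, where $s'$ counts the true edges that are unsaturated in $\Theta$. At most $M|U|$ of these lie inside $U$. Each of the others has an endpoint $j\in B$ with $|\Delta_j|\ge\theta_{\min}/2$. For such $j$, \eqref{eq:row} gives $V_j\ge c\min\{\theta_{\min}^2,1/L\}$, which is of larger order than $\rho$. Since degrees are bounded, $s'\rho\le O(Q/L)+o(V)$.

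Substituting these bounds into \eqref{eq:reduced} gives
\[
l_\Pen(\Theta)-l_\Pen(\Theta^*)\le-\chi Q_1-\Big(1-\frac CA-\frac C\kappa-o(1)\Big)Q_2-\frac{c_0}2V+O(Q/L).
\]
For large $A$ and $\kappa_0$ the bracket is at least $1/2$. As $\chi L\to\infty$, the right side is negative unless $Q=V=0$. In that case $U$ is empty and $\Delta=0$. The last statement of the theorem follows from Lemma \ref{lem:oracle}.
\end{proof}

\section{Generalisations}\label{sec:gen}

\subsection{Other diagonal penalties}

The matrix in Proposition \ref{prop:lower} has trace $O(p/\eps)$, so inconsistency does not depend on the diagonal penalty being linear.

\begin{mycor}\label{cor:other}
Assume (A1)--(A3), and let $\pen_D$ be any function with $0\le\pen_D(x)\le M(1+\eps x)$. If $\eps\le\eps_*L^{-a}$ for a sufficiently large $a=a(M,\zeta)$, then w.h.p.\ every global maximiser of \eqref{eq:obj} has $d(\hat\Theta)\ge p\log L$.
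\end{mycor}
\begin{proof}
The diagonal penalty of that matrix is $O(p)$, so \eqref{eq:value} still holds. Now use $\log\det\hat\Theta\ge l_\Pen(\hat\Theta)$ and $d(\hat\Theta)\ge\frac12\log\det\hat\Theta-O(p)$.
\end{proof}

This covers $\pen_D(x)=c\log(1+\eps x)$ with fixed $c>1$, which satisfies the existence condition of \citet{Carter} for every $\eps$. Whether this logarithmic penalty also gives consistency just above $\eps_*$ is not settled here.

\subsection{Unknown mean}

The centred sample covariance matrix with divisor $n-1$ has the same law as the matrix $S$ formed from $n-1$ observations with known mean. All results therefore apply to it, with $n-1$ in place of $n$.

\begin{thebibliography}{99}\small
\bibitem[Barron and Cover(1991)]{BarronCover} A.~R. Barron and T.~M. Cover. Minimum complexity density estimation. \emph{IEEE Trans. Inform. Theory}, 37, 1991.
\bibitem[Carlen and Cordero-Erausquin(2009)]{CarlenCordero} E.~A. Carlen and D.~Cordero-Erausquin. Subadditivity of the entropy and its relation to Brascamp--Lieb type inequalities. \emph{Geom. Funct. Anal.}, 19, 2009.
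\bibitem[Carter(2025)]{Carter} J.~S. Carter. Existence of penalised likelihood estimates and posterior propriety of separable prior distributions for Gaussian precision matrices. arXiv:2505.20005, 2025.
\bibitem[Carter and Molinari(2025)]{CarterMolinari} J.~S. Carter and C.~Molinari. Existence and optimisation of the partial correlation graphical lasso. arXiv:2510.25712, 2025.
\bibitem[Chen et~al.(2015)]{CDP} W.-K. Chen, N.~Dafnis and G.~Paouris. Improved H\"older and reverse H\"older inequalities for Gaussian random vectors. \emph{Adv. Math.}, 280, 2015.
\bibitem[Davidson and Szarek(2001)]{DavidsonSzarek} K.~R. Davidson and S.~J. Szarek. Local operator theory, random matrices and Banach spaces. In \emph{Handbook of the Geometry of Banach Spaces}, volume 1, 2001.
\bibitem[Fan and Li(2001)]{FanLi} J.~Fan and R.~Li. Variable selection via nonconcave penalized likelihood and its oracle properties. \emph{J. Amer. Statist. Assoc.}, 96, 2001.
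\bibitem[Fan et~al.(2014)]{FanXueZou} J.~Fan, L.~Xue and H.~Zou. Strong oracle optimality of folded concave penalized estimation. \emph{Ann. Statist.}, 42, 2014.
\bibitem[Foygel and Drton(2010)]{FoygelDrton} R.~Foygel and M.~Drton. Extended Bayesian information criteria for Gaussian graphical models. \emph{Advances in Neural Information Processing Systems}, 23, 2010.
\bibitem[Giraud(2008)]{Giraud} C.~Giraud. Estimation of Gaussian graphs by model selection. \emph{Electron. J. Stat.}, 2, 2008.
\bibitem[Lam and Fan(2009)]{LamFan} C.~Lam and J.~Fan. Sparsistency and rates of convergence in large covariance matrix estimation. \emph{Ann. Statist.}, 37, 2009.
\bibitem[Loh and Wainwright(2017)]{LohWainwright} P.-L. Loh and M.~J. Wainwright. Support recovery without incoherence: a case for nonconvex regularization. \emph{Ann. Statist.}, 45, 2017.
\bibitem[Marton(1986)]{Marton} K.~Marton. A simple proof of the blowing-up lemma. \emph{IEEE Trans. Inform. Theory}, 32, 1986.
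\bibitem[Minty(1962)]{Minty} G.~J. Minty. Monotone (nonlinear) operators in Hilbert space. \emph{Duke Math. J.}, 29, 1962.
\bibitem[Nesterov(1998)]{Nesterov} Yu. Nesterov. Semidefinite relaxation and nonconvex quadratic optimization. \emph{Optim. Methods Softw.}, 9, 1998.
\bibitem[Ravikumar et~al.(2011)]{RWRY} P.~Ravikumar, M.~J. Wainwright, G.~Raskutti and B.~Yu. High-dimensional covariance estimation by minimizing $\ell_1$-penalized log-determinant divergence. \emph{Electron. J. Stat.}, 5, 2011.
\bibitem[Reeves et~al.(2019)]{RXZ} G.~Reeves, J.~Xu and I.~Zadik. The all-or-nothing phenomenon in sparse linear regression. \emph{Conference on Learning Theory}, 2019.
\bibitem[Venkataramanan et~al.(2014)]{VJT} R.~Venkataramanan, A.~Joseph and S.~Tatikonda. Lossy compression via sparse linear regression: performance under minimum-distance encoding. \emph{IEEE Trans. Inform. Theory}, 60, 2014.
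\bibitem[Zhang(2010)]{Zhang} C.-H. Zhang. Nearly unbiased variable selection under minimax concave penalty. \emph{Ann. Statist.}, 38, 2010.
\bibitem[Zhang and Zhang(2012)]{ZhangZhang} C.-H. Zhang and T.~Zhang. A general theory of concave regularization for high-dimensional sparse estimation problems. \emph{Statist. Sci.}, 27, 2012.
\end{thebibliography}

\end{document}
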